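# CONTINUAL LEARNING UNDER REAL CONCEPT DRIFT: THE MINIMAX RATE FOR OVERALL PERFORMANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner facing concept drift often has to serve all of its tasks with one model. We measure that model by its average distance to the true task parameters, and ask how closely it can approach the best possible value. For $T$ tasks with $n$ samples each in dimension $p$, existing multi-task guarantees leave a gap of order $\sqrt{p/n}$ under large drift. We show that in Gaussian location and regression models the minimax gap under arbitrary drift is of order
$$\sqrt{\frac{p}{nT}}+\frac{(p+\log T)^{1/4}}{\sqrt n\,(\log T)^{3/4}},$$
and we find its exact order for every drift radius. One polynomial-time learner attains all of these rates without knowing the radius. For general smooth convex losses, we prove an oracle inequality with leading constant one for a learner that stores a bounded number of task summaries. This corrects and strengthens a recent guarantee for regularized replay.

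## 1 INTRODUCTION

In continual learning (CL), tasks arrive in sequence and most past data must be discarded. Under real concept drift, the true parameter also changes between tasks. The manuscript *Online Continual Learning under Real Concept Drift: A Statistical Perspective*, cited below as OCL, studies a regularized replay estimator for this setting. For a buffer of $M$ samples, penalty level $\lambda$, and true parameters within $\delta$ of a common center, its Theorem 1 asserts that, with probability at least $1-e^{-\alpha}$,
$$\frac1T\sum_{t=1}^T\|\hat\theta_T-\omega_t^*\|\lesssim\sigma\sqrt{\frac{p+\alpha}{n+M}}+\min\{\delta,\lambda\},\tag{1}$$
where $\lambda$ is at least of order $\sigma\sqrt{(p+\log T+\alpha)/n}$.

The first term of (1) does not improve with $T$. The second cannot be correct for large $\delta$, because no point is close to two distant parameters (Example 5.1). Part of the error is forced by the geometry of the tasks, and the statistical problem is to control the remainder.

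**Problem formulation**  Task $t\in[T]$ supplies $n$ i.i.d. observations from $\mathcal D_t$, independently across tasks, with $n,T\ge3$. Its parameter $\omega_t^*\in\mathbb R^p$ minimizes $\mathcal L_t(\omega)=\mathbb E_{z\sim\mathcal D_t}\ell_t(\omega,z)$. The task order is fixed but arbitrary. Put
$$F(\theta)=\frac1T\sum_{t=1}^T\|\theta-\omega_t^*\|,\qquad F^*=\min_\theta F(\theta),\qquad\mathcal E(\theta)=F(\theta)-F^*.$$
The excess $\mathcal E$ compares a model with the geometric median of the true parameters. We make three contributions.

- Under the assumptions of OCL, we bound $\mathcal E$ for every $\delta$. The bound replaces $n+M$ in (1) by $nT$, at any buffer size.
- We determine the minimax order of $\mathcal E$ jointly in $n,p,T,\delta$ for Gaussian location and regression. The cost of drift grows at most like $p^{1/4}$, whereas the standard robust centers pay $p^{1/2}$.
- We attain this rate adaptively and in polynomial time.

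**Notations**  The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\mathcal B(x,h)$ for a closed ball, $\Pi_D$ for projection onto a convex set $D$, and $e_1$ for the first basis vector. The sub-Gaussian and sub-exponential norms $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ of a vector are suprema over unit directions. Constants in $\lesssim$ depend only on $c_1,\dots,c_4$ from Section 4.

## 2 RELATED WORK

Three lines of research bear on these results.

**Theory in continual learning**  OCL is the source of our criterion and assumptions. Peng et al. (2026) give recovery guarantees for dependent tasks. Demidovich and Richtárik (2026) study prediction with a drifting coefficient under a computational budget. These works address criteria other than $\mathcal E$.

**Multi-task learning**  With all data available, Duan and Wang (2023) estimate every $\omega_t^*$ at rate $\sqrt{p/(nT)}+\min\{\delta,\sqrt{(p+\log T)/n}\}$. The geometric median of their estimates has excess at most twice this error, which is the best earlier bound on $\mathcal E$ that we know for general $p$. Tian et al. (2026) obtain near-minimax rates under task contamination, both for individual parameters and for the minimizer of the average risk. Estimating individual parameters costs $\sqrt{p/n}$ under large drift, so our rate cannot be reached by that route.

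**Nonsmooth functionals and deconvolution**  Polynomial approximation, its combination with plug-in estimation, and moment-matching lower bounds come from Lepski et al. (1999) and Cai and Low (2011). The latter estimate the value of $T^{-1}\sum_t|\omega_t^*|$ for scalar means. In fixed dimension, our logarithmic rates parallel theirs and those of deconvolution (Hall and Lahiri, 2008; Dedecker and Michel, 2013). Here we must locate a minimizer, with the correct dependence on $p$ and no bound on the spread of the tasks. The scale $p^{1/4}$ is the classical detection radius (Baraud, 2002), and Blanchard et al. (2024) also test for neighboring tasks before averaging them. Our Chebyshev priors are related to those of Wu and Yang (2019).

## 3 METHODOLOGY

### 3.1 CONTINUAL LEARNING FROM TASK SUMMARIES

We use the relatedness condition of Duan and Wang (2023) and OCL.

**Assumption 1** ($(\varepsilon,\delta)$-related). *There is a point $\omega_0$ such that at least $(1-\varepsilon)T$ of the parameters $\omega_t^*$ lie in $\mathcal B(\omega_0,\delta)$. The set of such sequences is denoted by $\Omega(\varepsilon,\delta)$.*

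The learner stores summaries of $m$ tasks, where $3\le m\le T$. It knows a confidence parameter $\alpha\ge1$ and the regularity parameters $\rho,\tau,R,\sigma,\zeta,\beta$ of Section 4. It does not know $\delta$. Set
$$s=\frac{\sigma}{\sqrt n},\quad q=\alpha+\log m,\quad r=s\{q(p+q)\}^{1/4},\quad J=\lceil\gamma\log m\rceil,\quad K=4J,$$
$$\kappa_n=\sqrt{\frac{p+\log T+\alpha}{n}},\qquad b_n=\sigma\kappa_n\min\{1,(\zeta+\beta\sigma)\kappa_n\},$$
$$\eta_0=s\sqrt{\frac{p+q}{m}},\qquad\eta_1=r\sqrt q\,m^{-\gamma},\qquad\lambda_0=\eta_0+\eta_1+b_n.$$
The method uses four constants, fixed in this order in the proofs: a large $c_*\ge1$, a small $\gamma\in(0,1/24]$, a large $c_v$, and a large $c_\lambda$.

---
**Algorithm 1** CL from Task Summaries

1. **Summarize.** Split task $t$ into four equal parts. Let $\tilde\omega_t$ minimize the empirical loss on part one, and let $H_t$ be the empirical Hessian at $\tilde\omega_t$ on part two. Map each remaining observation $z$ to $\tilde\omega_t-H_t^{-1}\nabla\ell_t(\tilde\omega_t,z)$. Average these vectors over six equal groups of part three to get $X_t^1,\dots,X_t^6$, and over $K$ equal groups of part four to get $Y_{t1},\dots,Y_{tK}$.
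2. **Store.** Use reservoir sampling (Vitter, 1985) to keep the summaries of a uniform $m$-subset $S$ of the tasks.
3. **Track.** Start from $\bar\theta=\tilde\omega_1$ and put $\varrho=1-\rho/(2\tau)$. Group tasks $2,3,\dots$ into epochs of lengths $\lceil\varrho^{-k}\rceil$, $k\ge0$. After each complete epoch, set $\bar\theta\leftarrow\Pi_{\mathcal B(\tilde\omega_1,R/4)}(\bar\theta-\bar g/\tau)$, where $\bar g$ is the epoch's average sample gradient at $\bar\theta$.
4. **Output.** Compute $\check\theta$ by Algorithm 2 and return $\hat\theta_T=\Pi_{\mathcal B(\check\theta,c_\lambda\lambda_0)}(\bar\theta)$.

---

Observations left over by a split are omitted from the summaries, and undefined quantities are set to zero. Between tasks, the learner holds $O(m\log m)$ vectors in $\mathbb R^p$. Step 3 uses growing batches, as in Frostig et al. (2015).

### 3.2 DEBIASED AGGREGATION

Relabel $S$ as $[m]$. Given the first two parts of each task, the stored vectors of task $t$ are independent with a common mean $\mu_t$. Our aim is to minimize $\Phi(\theta)=m^{-1}\sum_t\|\theta-\mu_t\|$.

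**Rough geometry**  Let $V$ be the span of $X_1^1,\dots,X_m^1$. Let $P$ be the projector onto $V$ and put $P^\perp=I-P$. Define
$$\hat d_{at}=\langle X_a^2-X_t^2,X_a^3-X_t^3\rangle_+^{1/2},\qquad\hat\nu_t=\big(PX_t^2,\ \langle P^\perp X_t^2,P^\perp X_t^3\rangle_+^{1/2}\big).$$
These estimate $\|\mu_a-\mu_t\|$ and $\nu_t=(P\mu_t,\|P^\perp\mu_t\|)$. Note that $\|\theta-\mu_t\|=\|(\theta,0)-\nu_t\|$ for $\theta\in V$.

**Convex surrogates**  Let $\phi(u)=\sqrt u$ for $u\ge1$ and $\phi(u)=(3+6u-u^2)/8$ for $u<1$. Put $\psi_h(y)=h\phi(\|y\|^2/h^2)$. Differentiation shows that $\psi_h$ is convex and 1-Lipschitz, with a $3/(2h)$-Lipschitz gradient. Moreover,
$$\|y\|\le\psi_h(y)\le\|y\|+h\mathbf 1\{\|y\|\le h\}.\tag{2}$$

For odd $j$, let $\mathsf T_j$ be the Chebyshev polynomial, and let $U_j$ have density proportional to $(\mathsf T_j(u)/u)^4$ on $[-1,1]$. On this interval, $\mathbb E|x-U_j|$ agrees with an even polynomial $G_j(x)$ (Lemma 5). For $l\in[J]$, let $j_l$ be the largest odd integer not exceeding $J/l$, and put
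$$\Delta_l=24c_*re^{1-l},\qquad g_l(y)=\Delta_lG_{j_l}(\|y\|/\Delta_l).$$

**Runs**  Set $\eta=\max\{\eta_0,r/\log m\}$, $N=\lceil m^{2/3}\rceil$ and $v=c_vrm^{7/24}$. A *run* consists of a scale $h\ge r$, a convex domain $D\subseteq V$, a starting point $\theta_1\in D$, and functions $f_1,\dots,f_m$ on $V$. By default, $f_t(\theta)=\psi_h(\theta-\mu_t)$.

For each pair $(a,k)\in[m]^2$, define
$$h=\max\Big\{r,\frac{m\eta}{k+1}\Big\},\quad A=\{t:\hat d_{at}\le5c_*h\},\quad\theta_1=\frac1{|A|}\sum_{t\in A}X_t^1,\quad D=V\cap\mathcal B(\theta_1,10c_*h).$$

- If $|A|<k$, discard the pair.
- If $|A|\ge k$ and $h>r$, create one run with the default functions.
- If $|A|\ge k$ and $h=r$, create one run for each $l\in[J]$, with $f_t(\theta)=g_l(\theta-\mu_t)$ for $t\in A$.

There is also one *coarse run*. It has $h=N\eta$, the default functions, and $D=\{\theta_1\}$, where $\theta_1$ minimizes $\hat\Phi_h(\theta)=m^{-1}\sum_t\psi_h((\theta,0)-\hat\nu_t)$ over $V$.

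A run has penalty $\mathrm{pen}=0$ if it uses $g_l$ for every task, and $\mathrm{pen}=c_*r/q$ otherwise.

**Values and gradients**  Gradients in $\theta$ are taken within $V$. Let $\Gamma_t=(f_t,h\nabla f_t)$. Let $\Gamma_t^0$ be the same pair for the known function $\psi_h((\theta,0)-\hat\nu_t)$. For a default function, estimate $\Gamma_t(\theta)$ by
$$\hat\Gamma_t(\theta)=\big(h\phi(U),\ 2\phi'(U)P(\theta-X_t^6)\big),\qquad U=\max\{\langle\theta-X_t^4,\theta-X_t^5\rangle/h^2,-1\}.\tag{3}$$
For a polynomial function, put $Q(y)=(g_l(y),rP\nabla g_l(y))$ and use
$$\hat\Gamma_t(\theta)=\frac1{K!}\sum_{\emptyset\ne I\subseteq[K]}(-1)^{K-|I|}|I|^K\,Q\Big(\theta-\frac1{|I|}\sum_{j\in I}Y_{tj}\Big).\tag{4}$$

---
**Algorithm 2** Debiased Aggregation

1. For each run, repeat the following for $i=1,\dots,N$.
   - Draw $t_i$ uniformly from $[m]$.
   - If $t_i$ has already appeared in this run, set $\xi_i=0$. Otherwise, let $\xi_i$ be the projection of $\hat\Gamma_{t_i}(\theta_i)-\Gamma^0_{t_i}(\theta_i)$ onto $\mathcal B(0,v\sqrt{N/q})$.
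   - Set $(u_i,\mathbf g_i)=m^{-1}\sum_t\Gamma_t^0(\theta_i)+\xi_i$ and $\theta_{i+1}=\Pi_D(\theta_i-\varsigma\mathbf g_i)$, where $\varsigma=h/(3h+v\sqrt N)$.
2. Give the run the score $N^{-1}\sum_{i\le N}u_i+\mathrm{pen}$ and the candidate $N^{-1}\sum_{i\le N}\theta_i$.
3. Return the candidate $\check\theta$ with the smallest score.

---

**Remark 1.** *Formula (4) is a U-statistic (Hoeffding, 1948). The term $\Gamma_t^0$ is a control variate, as in Johnson and Zhang (2013), and the score is a form of progressive validation (Blum et al., 1999). Every surrogate lies above the distance it replaces, so a run at the wrong scale cannot appear much better than it is.*

**Remark 2.** *There are at most $2m^3$ runs, and (4) has at most $16m^{4\gamma}$ terms. Besides $T+1$ convex minimizations, the method uses polynomially many arithmetic operations.*

## 4 THEORETICAL GUARANTEE

The regularity conditions are those of OCL.

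**Assumption 2.** *Each $\ell_t(\cdot,z)$ is convex and twice differentiable. For constants $0<c_1<\rho,\tau,R<c_2$, we have $\rho I\preceq\nabla^2\mathcal L_t\preceq\tau I$ on $\mathcal B(\omega_t^*,R)$.*

**Assumption 3.** *For some $0<\sigma<c_3$ and $0\le\zeta<c_3$, every task satisfies $\|\nabla\ell_t(\omega_t^*,z)\|_{\psi_2}\le\sigma$ and*
$$\|u^\top\{\nabla^2\ell_t(\omega,z)-\nabla^2\mathcal L_t(\omega)\}u\|_{\psi_1}\le\zeta\qquad\text{for }\|u\|=1,\ \omega\in\mathcal B(\omega_t^*,R).$$
*The Lipschitz constant of $\nabla^2\ell_t(\cdot,z)$ on this ball has expectation at most $\zeta^3p^{c_4}$.*

Let $\beta$ be any Lipschitz constant of the population Hessians on these balls. This adds no assumption, since $\beta=\zeta^3p^{c_4}$ is always valid. The cost of drift is described by
$$\Psi(\delta)=\frac{\min\{\delta,r\}}{\log m}\,\log\frac{er}{\min\{\delta,r\}},\qquad\Psi(0)=0.$$

**Theorem 1** (Overall performance). *Let Assumptions 1–3 hold with $\varepsilon=0$. There are constants $C_0,C_1,C_2>0$ with the following property. If $n>C_1p\log n\log T$ and $1\le\alpha<C_2n/(p\log n)$, then with probability at least $1-e^{-\alpha}$,*
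$$\frac1T\sum_{t=1}^T\|\hat\theta_T-\omega_t^*\|\le F^*+C_0\left(\sigma\sqrt{\frac{p+\alpha}{nT}}+\min\Big\{\delta,\ \Psi(\delta)+\lambda_0+\delta\sqrt{\frac{\alpha}{m}}\,\mathbf 1\{m<T\}\Big\}\right).$$

We establish optimality in two models:

- **(L)** Location: $z\sim\mathcal N(\omega_t^*,\sigma^2I)$.
- **(R)** Regression with real concept drift: $x\sim\mathcal N(0,I)$ and $y\mid x\sim\mathcal N(x^\top\omega_t^*,\sigma^2)$.

**Theorem 2** (Minimax rate). *Consider (L) or (R), with $n>C_1p\log n\log T$ and $C_1$ large. Take $m=T$ and $\alpha=3$, and define*
$$\mathcal R(\delta)=\sigma\sqrt{\frac p{nT}}+\min\{\delta,\Psi(\delta)\},\qquad\delta\in[0,\infty].$$
*There are universal constants $c,C>0$ such that:*

1. *One polynomial-time estimator, independent of $\delta$, satisfies $\mathcal E\le C\mathcal R(\delta)$ with probability at least $0.9$, at every point of every $\Omega(0,\delta)$.*
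2. *Every estimator, even one that knows $\delta$ and stores all data, has $\mathcal E\ge c\mathcal R(\delta)$ with probability at least $1/4$ at some point of $\Omega(0,\delta)$.*

The theorems have the following consequences. After the first item, $\alpha$ is held constant.

- *Task Similarity*: Since $F^*\le\delta$, Theorem 1 gives $F(\hat\theta_T)\lesssim\sigma\sqrt{(p+\alpha)/(nT)}+\delta$ even for $m=3$. Bound (1) reaches this order for small $\delta$ only when $n+M\asymp nT$.

- *Arbitrary Drift*: For $\delta\ge r$,
$$\mathcal R(\delta)\asymp\sigma\sqrt{\frac p{nT}}+\frac{\sigma(p+\log T)^{1/4}}{\sqrt n\,(\log T)^{3/4}}.$$
The upper bound needs no relatedness. This is therefore also the minimax rate on $\Omega(\varepsilon,\delta)$ for every $\varepsilon\in[0,1]$ and $\delta\ge r$.

- *General Losses*: We always have $b_n\le\sigma\kappa_n$, so at $m=T$ Theorem 1 is never worse in order than the bound derived from Duan and Wang (2023). If $\beta\lesssim1$ and $n\gtrsim\{(p+\log T)\log T\}^{3/2}$, then $b_n$ is absorbed by the last display.

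- *Memory Buffer Size*: Suppose $b_n=0$ and $m\ge\max\{p^{2/3},T^{c'}\}$ for a fixed $c'>0$. Then $\lambda_0\lesssim rm^{-\gamma/2}$. By (5) below, Theorem 1 gives the optimal rate for all $\delta\le r\sqrt m/\log m$, with a constant depending on $c'$.

## 5 EXAMPLES

**Example 5.1** (**The term $F^*$ is needed**). In (L), put half of the parameters at $e_1$ and half at $-e_1$. Then $F(\theta)\ge1$ for every $\theta$. Fix $p,T,\alpha$, let $M=n\to\infty$, and take $\lambda\asymp n^{-1/2}$, as OCL permits. The right side of (1) tends to zero. Hence no estimator satisfies (1) as stated.

**Example 5.2** (**Standard centers pay $\sqrt{p/n}$**). In (L), the center of Duan and Wang (2023) minimizes a sum of Huber losses of the distances to the task means $\bar z_t$. The pooled mean and the geometric median of the $\bar z_t$ are its limiting cases. The following argument uses the mechanism behind the contamination bounds of Lai et al. (2016) and Tian et al. (2026).

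Let $3$ divide $T$, let $p\ge C\log T$, and set $\delta=s\sqrt p$. Put two thirds of the parameters at $0$ and the rest at $\delta e_1$, so that $\mathcal E(\theta)\ge\|\theta\|/3$. With probability at least $0.9$, every $\bar z_t-\omega_t^*$ has norm in $[\delta/2,2\delta]$ and first coordinate at most $\delta/100$ in absolute value.

Suppose one of these centers has norm at most $\delta/100$. Its distances to all $\bar z_t$ then lie in $[\delta/4,4\delta]$. By first-order optimality, it is a weighted mean of the $\bar z_t$, with weights differing by a factor of at most 16. Its first coordinate is thus at least $\delta/33-\delta/100>\delta/100$, a contradiction. So $\mathcal E\ge\sigma\sqrt{p/n}/300$ at every penalty level.

## REFERENCES

Anonymous (OCL). Online continual learning under real concept drift: A statistical perspective. Manuscript.

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.

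G. Blanchard, J.-B. Fermanian, and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.

A. Blum, A. Kalai, and J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. *COLT*, 1999.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.*, 2013.

Y. Demidovich and P. Richtárik. Drift, computation, and prediction: Toward an optimization foundation for continual learning. arXiv:2612.43520, 2026.

Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Ann. Statist.*, 2023.

D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

R. Frostig, R. Ge, S. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

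D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

P. Hall and S. N. Lahiri. Estimation of distributions, moments and quantiles in deconvolution problems. *Ann. Statist.*, 2008.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

K. Lai, A. Rao, and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

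L. Peng, U. K. R. Tadipatri, Z. Xu, E. Eaton, and R. Vidal. Recovery guarantees for continual learning of dependent tasks. arXiv:2604.17578, 2026.

Y. Tian, M. Li, and M. Avella Medina. Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681, 2026.

J. S. Vitter. Random sampling with a reservoir. *ACM Trans. Math. Software*, 1985.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

# A APPENDIX

## A.1 LIMITATION

The method needs task boundaries and regularity parameters, and it processes the current task as a batch. Its constants are not optimized, and we make no empirical claims. We do not show that $b_n$ or the finite-memory terms are necessary. We also do not determine the minimax rate when both $\varepsilon>0$ and $\delta<r$.

## A.2 TECHNICAL PROOFS

Taking $C_1$ large and $C_2$ small makes $\kappa_n$ smaller than any required constant. The function $\Psi$ is nondecreasing and concave, hence subadditive, and $\Psi\le r/\log m$. Its definition also gives
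$$\frac\gamma2\min\{x,rm^{-\gamma/2}\}\le\Psi(x)\le2\max\{x,rm^{-\gamma}\}.\tag{5}$$

For a fixed constant $c_0$, call a centered vector $Z$ *light* if
$$\log\mathbb Ee^{\langle w,Z\rangle}\le c_0s^2\|w\|^2\qquad\text{whenever }s\|w\|\le\sqrt{p+q}.$$
Lightness is preserved by orthogonal projections, and by independent linear combinations whose squared coefficients sum to at most one. It implies $\operatorname{Cov}Z\preceq2c_0s^2I$. For a fixed unit vector $u$ and a fixed projector $P'$ of rank $d'$, Chernoff's bound and a $1/2$-net give
$$|\langle u,Z\rangle|\lesssim s\sqrt q,\qquad\|P'Z\|\lesssim s\sqrt{d'+q},\tag{6}$$
each with probability at least $1-e^{-10q}$.

We will repeatedly use $s^2q\le r^2$ and $s^4pq\le r^4$. Since $d:=\dim V\le\min\{p,m\}$, we also have $s\sqrt d\le rm^{1/4}$.

**Lemma 1.** *With probability at least $1-e^{-\alpha}/4$ over the first two parts of all tasks,*
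$$\|\tilde\omega_t-\omega_t^*\|\lesssim\sigma\kappa_n,\qquad\|\mu_t-\omega_t^*\|\lesssim b_n\qquad\text{for all }t.$$
*Conditionally on any such outcome, all summary vectors are independent, each $X_t^j-\mu_t$ is light, and each $Y_{tj}$ has mean $\mu_t$ and covariance at most $c_0Ks^2I$. The constant $c_0$ does not depend on $\gamma$.*

*Proof of Lemma 1.* We use Lemma D.1 of Duan and Wang (2023), restated as Lemma 3 of OCL. Under Assumptions 2–3 and the scaling conditions, it gives the following with probability at least $1-e^{-\alpha}$. For all $t$, the empirical loss has gradient of norm at most $C\sigma\kappa_n\le\rho R/4$ at $\omega_t^*$, and Hessian at least $\rho I/2$ on $\mathcal B(\omega_t^*,R)$. Apply this to part one, with $\alpha+3$ in place of $\alpha$. Convexity yields the first bound.

Part two is independent of $\tilde\omega_t$. Bernstein's inequality and a $1/4$-net give $\|H_t-\nabla^2\mathcal L_t(\tilde\omega_t)\|\le C\zeta\kappa_n\le\rho/2$ for all $t$, except with probability $e^{-\alpha}/8$. Let $\bar H_t$ average $\nabla^2\mathcal L_t$ along the segment from $\omega_t^*$ to $\tilde\omega_t$. Then
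$$\mu_t-\omega_t^*=H_t^{-1}(H_t-\bar H_t)(\tilde\omega_t-\omega_t^*),\qquad\|H_t-\bar H_t\|\lesssim\min\{1,(\zeta+\beta\sigma)\kappa_n\}.$$
This proves the second bound.

For $\omega\in\mathcal B(\omega_t^*,R)$, integrating the Hessian and polarizing Assumption 3 gives
$$\|\nabla\ell_t(\omega,z)-\nabla\mathcal L_t(\omega)\|_{\psi_1}\lesssim\sigma+\zeta\|\omega-\omega_t^*\|.\tag{7}$$
Each centered transformed observation therefore has $\psi_1$ norm $O(\sigma)$. An average of order $n$ of them has log-moment generating function at most $Cs^2\|w\|^2$ for $s\|w\|\le c\sqrt n$, so it is light. Each $Y_{tj}$ averages order $n/K$ of them, which gives the covariance bound. □

**Lemma 2.** *Conditionally on $\|\tilde\omega_1-\omega_1^*\|\le C\sigma\kappa_n\le R/8$, with probability at least $1-e^{-\alpha}/4$,*
$$\|\bar\theta-\omega_0\|\lesssim\delta+\sigma\sqrt{(p+\alpha)/(nT)}.$$

*Proof of Lemma 2.* If $\delta>R/8$, the projection ensures $\|\bar\theta-\omega_0\|\le4\delta$. Otherwise $\mathcal B(\tilde\omega_1,R/4)$ contains $\omega_0$ and lies in every $\mathcal B(\omega_t^*,R)$.

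Let $k_*$ be the last complete epoch, so $\varrho^{k_*}\asymp1/T$. Let $E_k$ be the distance to $\omega_0$ before epoch $k$. A step along the population gradient would leave distance at most $(1-\rho/\tau)E_k+\delta$. By (7), Bernstein's inequality and a net, the gradient error is at most
$$C\{\sigma+\zeta(E_k+\delta)\}\sqrt{(p+\alpha+k_*-k)\varrho^k/n},$$
except with conditional probability $e^{-\alpha-(k_*-k)}/8$. The square root is $O(\kappa_n)$, so
$$E_{k+1}\le\varrho E_k+2\delta+C\sigma\sqrt{(p+\alpha+k_*-k)\varrho^k/n}.$$
Unroll this recursion, using $E_0\lesssim\delta+\sigma\kappa_n$ and $\sum_{j\ge0}\varrho^{j/2}\sqrt{p+\alpha+j}\lesssim\sqrt{p+\alpha}$. □

**Lemma 3.** *Let $F_S(\theta)=m^{-1}\sum_{t\in S}\|\theta-\omega_t^*\|$. With probability at least $1-e^{-\alpha}/4$, the function $F_S-F$ is $C\sqrt{\alpha/m}$-Lipschitz.*

*Proof of Lemma 3.* Let $w\sim\mathcal N(0,I)$, so that $\|y\|=\sqrt{\pi/2}\,\mathbb E_w|\langle w,y\rangle|$. Let $\mathrm{KS}_w$ be the Kolmogorov distance between the empirical laws of $\langle w,\omega_t^*\rangle$ over $S$ and over $[T]$. The difference of the two averages of $|x-\langle w,\omega_t^*\rangle|$ is $2\,\mathrm{KS}_w$-Lipschitz in $x$. By Cauchy–Schwarz, $F_S-F$ has Lipschitz constant at most $(2\pi\,\mathbb E_w\mathrm{KS}_w^2)^{1/2}$.

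Under sampling with replacement, $\mathbb P(\mathrm{KS}_w>x)\le2e^{-2mx^2}$ (Massart, 1990), so $\mathbb E\exp(m\,\mathrm{KS}_w^2)\le3$. Sampling without replacement cannot increase the expectation of a convex function of the empirical measure (Hoeffding, 1963; Gross and Nesme, 2010). Jensen's inequality now gives $\mathbb E_S\exp(m\,\mathbb E_w\mathrm{KS}_w^2)\le3$. Apply Markov's inequality. □

In Lemmas 4–9, we condition on $S$ and on an outcome from Lemma 1. Only the independence, lightness and moment properties listed there are used.

**Lemma 4.** *For large $c_*$, there is an event determined by $X^1,X^2,X^3$, of probability at least $1-e^{-\alpha}/8$, on which:*

1. *$|\hat d_{at}-\|\mu_a-\mu_t\||\le c_*r$ and $\|\hat\nu_t-\nu_t\|\le c_*rm^{1/4}$ for all $a,t$.*
2. *For each retained pair $(a,k)$, the domain $D$ contains $V\cap\mathcal B(\mu_a,2h)$. Also, $\|\theta-\mu_t\|\le24c_*h$ for all $\theta\in D$ and $t\in A$.*
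3. *Some $\theta^\circ\in V$, determined by $X^1$ and the means, satisfies $\Phi(\theta^\circ)\le\min\Phi+c_*\eta_0$.*

*Proof of Lemma 4.* Let $Z,Z'$ be independent and light, and let $y$ be fixed. Apply (6), conditioning on $Z'$ for the product term, to get
$$\big|\langle y+Z,y+Z'\rangle-\|y\|^2\big|\lesssim\|y\|s\sqrt q+s^2\sqrt{q(p+q)}\le\|y\|r+r^2.$$
Hence $|\langle y+Z,y+Z'\rangle_+^{1/2}-\|y\||\lesssim r$. Conditionally on $V$, we also have $\|P(X_t^2-\mu_t)\|\lesssim s\sqrt{d+q}\lesssim rm^{1/4}$. This proves part 1.

Each set $A$ is independent of $X^1$. If $|A|\ge k$, then (6) places $\theta_1$ within
$$c_*\eta_0\sqrt{m/k}\le c_*m\eta/k\le2c_*h$$
of the average of $\{\mu_t:t\in A\}$. By part 1, these means lie within $6c_*h$ of $\mu_a$. Thus $\|\theta_1-\mu_a\|\le8c_*h$, and part 2 follows.

For part 3, let $\theta'$ minimize $\sum_t(\eta_0^2+\|\theta-\mu_t\|^2)^{1/2}$. Put $W_t=(\eta_0^2+\|\theta'-\mu_t\|^2)^{-1/2}\le1/\eta_0$, so that $\sum_tW_t(\theta'-\mu_t)=0$. Take $\theta^\circ=\sum_tW_tX_t^1/\sum_tW_t$. By (6),
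$$\|\theta^\circ-\theta'\|^2\lesssim m\eta_0^2\frac{\sum_tW_t^2}{(\sum_tW_t)^2}\le\frac{m\eta_0}{\sum_tW_t}.$$
Concavity of the square root, as in Weiszfeld's majorization, gives
$$\Phi(\theta^\circ)\le\min\Phi+\eta_0+\frac{\sum_tW_t}{2m}\|\theta^\circ-\theta'\|^2.$$
This proves part 3. We used (6) at most $20m^2$ times, so a union bound completes the proof. □

**Lemma 5.** *Each $g_l$ is a convex polynomial of degree at most $K$, and $g_l(y)\ge\|y\|$ everywhere. If $\|y\|\le\Delta_l$, then $g_l(y)-\|y\|\lesssim l\Delta_l/J$. The absolute values of the coefficients of $G_j$ sum to at most $C^j$.*

*Proof of Lemma 5.* For odd $j$, we have $|\mathsf T_j(u)|=|\sin(j\arcsin u)|$ on $[-1,1]$. This is at most $\min\{1,j|u|\}$, and it is at least $2j|u|/\pi$ when $|u|\le1/j$. So the normalizing integral of the density is at least $cj^3$, and $\mathbb E|U_j|\lesssim1/j$.

The second derivative of $\mathbb E|x-U_j|$ is twice that density. Hence $G_j$ is an even polynomial of degree $4j-2$, convex on all of $\mathbb R$. On $[-1,1]$, Jensen's inequality and the triangle inequality give $|x|\le G_j(x)\le|x|+C/j$. Since $G_j(1)=G_j'(1)=1$, convexity extends the lower bound to $\mathbb R$. Rescale and use $j_l\ge J/(3l)$.

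Finally, the absolute coefficients of $\mathsf T_j$ sum to at most $3^j$ by its recurrence, and $0\le G_j(0)\le1$. This gives the last claim. □

**Lemma 6.** *Condition also on $X^1,X^2,X^3$ in the event of Lemma 4. For every run, every $t$, and every fixed $\theta\in D$,*
$$\|\mathbb E\hat\Gamma_t-\Gamma_t\|\le\mathrm{pen},\qquad\mathbb E\|\hat\Gamma_t-\Gamma_t^0\|^2\le v^2,\qquad\|\Gamma_t-\Gamma_t^0\|\le v.$$

*Proof of Lemma 6.* Write $y=\theta-\mu_t$.

*Default functions.* The Lipschitz properties of $\psi_h$ and Lemma 4 give $\|\Gamma_t-\Gamma_t^0\|\lesssim rm^{1/4}$. Put
$$u=\|y\|^2/h^2,\qquad w=\max\{u,1\},\qquad x=\langle\theta-X_t^4,\theta-X_t^5\rangle/h^2-u.$$
Then $\mathbb Ex=0$. Since $h\ge r$,
$$\mathbb Ex^2\lesssim(s^2\|y\|^2+s^4p)/h^4\lesssim wr^2/(qh^2).$$

Let $\varphi(x)$ be either $\phi(\max\{u+x,-1\})$ or $\sqrt w\,\phi'(\max\{u+x,-1\})$. For every real $x$,
$$|\varphi(x)-\varphi(0)|\lesssim|x|w^{-1/2},\qquad|\varphi(x)-\varphi(0)-\varphi'(0)x|\lesssim x^2w^{-3/2}.$$
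For $|x|\le w/2$, these follow from $|\varphi'|\lesssim w^{-1/2}$ and $|\varphi''|\lesssim w^{-3/2}$ almost everywhere on that interval. For $|x|>w/2$, they follow from $|\varphi(x)|+|\varphi(0)|\lesssim|x|^{1/2}$ and the bound on $\varphi'(0)$.

Now $\Gamma_t=(h\phi(u),2\phi'(u)Py)$ and $\|y\|\le h\sqrt w$. Also, $|\phi'(U)|\le1$ and $X_t^6$ is independent of $U$. Therefore
$$\|\mathbb E\hat\Gamma_t-\Gamma_t\|\lesssim\frac{h\,\mathbb Ex^2}{w^{3/2}}\lesssim\frac rq,\qquad\mathbb E\|\hat\Gamma_t-\Gamma_t\|^2\lesssim\frac{h^2\mathbb Ex^2}{w}+s^2d\lesssim r^2\sqrt m.$$
The constant in the bias bound depends only on $c_0$, so we may take $c_*$ to exceed it.

*Polynomial functions.* Here $h=r$ and $\|y\|\le24c_*r$, so $\|\Gamma_t^0\|\lesssim rm^{1/4}$. By polarization, (4) is the symmetric multi-affine function of $\theta-Y_{t1},\dots,\theta-Y_{tK}$ whose diagonal is $Q$. With $Z_j=\mu_t-Y_{tj}$, it therefore equals
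$$\sum_{I\subseteq[K]}\frac{(K-|I|)!}{K!}\,\nabla^{|I|}Q(y)[Z_j:j\in I].$$
Its mean is $Q(y)=\Gamma_t$, and its summands are orthogonal in $L^2$.

Put $s_1=\sqrt{c_0}\,s$, and let $W$ be a standard complex Gaussian vector. The covariance bound and $K^k(K-k)!/K!\le e^K$ give
$$\mathbb E\|\hat\Gamma_t\|^2\le e^K\sum_{k=0}^K\frac{s_1^{2k}}{k!}\|\nabla^kQ(y)\|_{\mathrm F}^2=e^K\,\mathbb E\|Q(y+s_1W)\|^2.$$
The equality follows from Taylor's formula, because the monomials $\prod_iW_i^{k_i}$ are orthogonal with squared norms $\prod_ik_i!$.

Write $g_l(y)=\tilde g(y^\top y)$. The coefficient bound of Lemma 5, together with $re^{-l}\le\Delta_l\lesssim r$ and $lj_l\le J$, gives
$$|\tilde g(z)|/r+r|\tilde g'(z)|\le C^J(1+|z|/r^2)^{2J}\qquad(z\in\mathbb C).$$
Take $z=(y+s_1W)^\top(y+s_1W)$, without conjugation. The sum $W^\top W$ has independent centered sub-exponential terms. Bernstein's moment bound and $J\le q$ yield
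$$\|z\|_{L^{8J}}\lesssim r^2+rs\sqrt J+s^2(\sqrt{pJ}+J)\lesssim r^2.$$
The $L^4$ norm of $\|P(y+s_1W)\|$ is $O(r+s\sqrt d)$. By Cauchy–Schwarz,
$$\mathbb E\|\hat\Gamma_t\|^2\le C^Jr^2\sqrt m,$$
where $C$ does not depend on $\gamma$. Choose $\gamma$ with $\gamma\log C\le1/12$. The last bound is then $O(r^2m^{7/12})$, and all claims follow for large $c_v$. □

**Lemma 7.** *For each run, put $f=m^{-1}\sum_tf_t$. Let $\theta'=\theta^\circ$ if $\theta^\circ\in D$, and $\theta'=\theta_1$ otherwise. Under the conditioning of Lemma 6, with probability at least $1-e^{-\alpha}/8$, all runs satisfy*
$$\Phi(\mathrm{candidate})-C\eta_1\le\mathrm{score}\le f(\theta')+C(\mathrm{pen}+\eta_1+h/N).$$

*Proof of Lemma 7.* Fix a run and put $B=v\sqrt{N/q}$. Let $\mathbb E_i$ condition on its indices before step $i$ and on the summaries of those tasks. This determines $\theta_i$. For every unused task, $X_t^4,X_t^5,X_t^6$ and the $Y_{tj}$ retain their original law.

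Clipping changes a mean by at most $v^2/B$, and at most $N$ tasks have been used. Lemma 6 thus gives
$$\big\|\mathbb E_i(u_i,\mathbf g_i)-(f(\theta_i),h\nabla f(\theta_i))\big\|\le\mathrm{pen}+\frac{v^2}{B}+\frac{Nv}{m}\le\mathrm{pen}+C\eta_1.\tag{8}$$

We use the inequality of Freedman (1975) in the following form. A sum of $N$ martingale differences, bounded by $b$ and with conditional variances at most $a^2$, is $O(a\sqrt{Nq}+bq)$ except with probability $e^{-10q}$. Apply it to the centered versions of $u_i$, $\langle\mathbf g_i,\theta_i-\theta'\rangle/h$ and $\|\xi_i\|^2$. Since $\operatorname{diam}D\lesssim h$, the first two centered averages are $O(v\sqrt{q/N})=O(\eta_1)$. The third application gives $\sum_i\|\xi_i\|^2\lesssim Nv^2$. A union bound covers all runs, of which there are at most $2m^3$.

By (8), the average of the $u_i$ is within $\mathrm{pen}+C\eta_1$ of $N^{-1}\sum_if(\theta_i)$. Since $f\ge\Phi$ and $\Phi$ is convex, the left inequality follows.

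For the right inequality, write $a_i=\theta_i-\theta_{i+1}$. The projection inequality and the $3/2$-smoothness of $h\hat\Phi_h$ give
$$\langle\mathbf g_i,\theta_{i+1}-\theta'\rangle\le\frac{\|\theta_i-\theta'\|^2-\|\theta_{i+1}-\theta'\|^2-\|a_i\|^2}{2\varsigma},$$
$$\langle\mathbf g_i,a_i\rangle\le h\{\hat\Phi_h(\theta_i)-\hat\Phi_h(\theta_{i+1})\}+\Big(\frac34+\frac1{4\varsigma}\Big)\|a_i\|^2+\varsigma\|\xi_i\|^2.$$
Add these, use $\varsigma\le1/3$, and sum over $i$:
$$\frac1{Nh}\sum_i\langle\mathbf g_i,\theta_i-\theta'\rangle\lesssim\frac{h^2/\varsigma+\varsigma Nv^2}{Nh}\lesssim\frac hN+\frac v{\sqrt N}.$$
Convexity of $f$, inequality (8) and the martingale bound now give $N^{-1}\sum_if(\theta_i)-f(\theta')\lesssim\mathrm{pen}+\eta_1+h/N$. □

**Lemma 8.** *Let $\Phi_h(\theta)=m^{-1}\sum_t\psi_h(\theta-\mu_t)$. On the event of Lemma 4, every minimizer $\theta_1$ of $\hat\Phi_h$ over $V$ satisfies*
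$$\Phi_h(\theta_1)-\min_V\Phi_h\lesssim r^2\sqrt m/h.$$

*Proof of Lemma 8.* Let $\theta''$ minimize $\Phi_h$ over $V$, and let $E$ be the gap in question. Put $L=3/(2h)$, $w=c_*rm^{1/4}$, and
$$a_t=\nabla\psi_h((\theta'',0)-\nu_t)-\nabla\psi_h((\theta_1,0)-\nu_t),$$
where the gradients are in $V\times\mathbb R$. In the inequality $\hat\Phi_h(\theta_1)\le\hat\Phi_h(\theta'')$, expand in the perturbations $\nu_t-\hat\nu_t$. Using convexity on the left and smoothness on the right gives
$$E\le\frac wm\sum_t\|a_t\|+\frac{Lw^2}2.$$
The Bregman divergence of a convex $L$-smooth function is at least $1/(2L)$ times the squared gradient difference. Averaging this over $t$ and using the optimality of $\theta''$ gives $m^{-1}\sum_t\|a_t\|^2\le2LE$. Thus $E\le w\sqrt{2LE}+Lw^2/2$, so $E\le3Lw^2$. □

**Lemma 9.** *If all $\mu_t$ lie in a ball of radius $\delta'$, then with probability at least $1-e^{-\alpha}/4$,*
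$$\Phi(\check\theta)-\min\Phi\lesssim\Psi(\delta')+\eta_0+\eta_1.$$

*Proof of Lemma 9.* Work on the events of Lemmas 4 and 7. It suffices to exhibit a run with a small score.

Put $d_t=\|\theta^\circ-\mu_t\|$, with order statistics $d_{(1)}\le\dots\le d_{(m)}$. Let $k$ be the largest index with $d_{(k)}\le m\eta/k$, or $k=0$ if there is none. Set $h'=m\eta/(k+1)$. At most $k$ of the distances are at most $h'$, so (2) gives
$$\Phi_h(\theta^\circ)\le\Phi(\theta^\circ)+\eta\qquad\text{for all }h\le h'.\tag{9}$$
Note also that $\mathrm{pen}\lesssim\eta$ for every run.

*Case 1: $h'\ge N\eta$.* By Lemma 8 and (9), the coarse run has $f(\theta_1)\le\Phi(\theta^\circ)+C\eta$. Here we used $r^2\sqrt m/(N\eta)\le\eta\,m^{-1/6}\log^2m\lesssim\eta$.

*Case 2: $h'<N\eta$.* Then $k\ge1$. Let $a$ be a task nearest to $\theta^\circ$, and consider the pair $(a,k)$. Its scale satisfies $h\le N\eta$ and $d_{(k)}\le2h$. Every task with $d_t\le2h$ has $\hat d_{at}\le4h+c_*r$, so it belongs to $A$. Hence the pair is retained, and $\theta^\circ\in D$ by Lemma 4.

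If $h>r$, then $h=h'$ and (9) applies. If $h=r$, take $l=1$. Tasks in $A$ then have surrogate error $O(r/J)$ at $\theta^\circ$, by Lemmas 4 and 5. All other tasks have zero error by (2). Either way, $f(\theta^\circ)\le\Phi(\theta^\circ)+C\eta$.

In both cases, Lemma 7 yields
$$\Phi(\check\theta)-\min\Phi\lesssim r/\log m+\eta_0+\eta_1.\tag{10}$$

*Refinement for small drift.* Put $\Delta=3\delta'+c_*\eta_0$. For every $t$, we have $d_t\le\Phi(\theta^\circ)+2\delta'\le\Delta$. By subadditivity and (5), $\Psi(\Delta)\lesssim\Psi(\delta')+\eta_0+\eta_1$. If $\Delta\ge r$, the claim follows from (10).

Suppose $\Delta<r$. Then $\eta\le r$, and each pair $(a,m)$ has $h=r$, $A=[m]$, $\theta^\circ\in D$ and $\mathrm{pen}=0$. Choose the largest $l\le J$ with $\Delta_l\ge\Delta$.

- If $l<J$, then $\Delta_l\le e\Delta$ and $l\lesssim\log(er/\Delta)$. The error in Lemma 5 is $O(\Psi(\Delta))$.
- If $l=J$, that error is $O(re^{-J})=O(\eta_1)$.

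Since $h/N\le\eta_1$, Lemma 7 completes the proof. □

*Proof of Theorem 1.* The conclusions of Lemmas 1, 2, 3 and 9 hold together with probability at least $1-e^{-\alpha}$. Write $\mathcal E_S=F_S-\min F_S$. We have $\sup|\Phi-F_S|\lesssim b_n$, and Lemma 9 applies with $\delta'=\delta+Cb_n$. Subadditivity and (5) give
$$\mathcal E_S(\check\theta)\lesssim\Psi(\delta)+\lambda_0,\tag{11}$$
with a constant independent of $c_\lambda$. Since $F_S$ is 1-Lipschitz, $\mathcal E_S(\hat\theta_T)$ obeys the same bound with a larger constant.

Every $\theta$ satisfies $\|\theta-\omega_0\|\le\mathcal E_S(\theta)+2\delta$. Likewise, a minimizer of $F$ lies within $2\delta$ of $\omega_0$. Let $\Lambda\le2$ be the Lipschitz constant of $F_S-F$. Then
$$\mathcal E(\hat\theta_T)\le\mathcal E_S(\hat\theta_T)+\Lambda\{\mathcal E_S(\hat\theta_T)+4\delta\}\lesssim\Psi(\delta)+\lambda_0+\Lambda\delta.\tag{12}$$
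Lemma 3 bounds $\Lambda$, and $\Lambda=0$ when $m=T$. This gives the second entry of the minimum in the theorem.

It remains to obtain the first entry. If $\delta>\lambda_0$, then (5) and (12) give $\mathcal E(\hat\theta_T)\lesssim\delta$. If $\delta\le\lambda_0$, then (5), (11) and Lemma 2 place both $\check\theta$ and $\bar\theta$ within $C\lambda_0$ of $\omega_0$. For $c_\lambda\ge2C$, this forces $\hat\theta_T=\bar\theta$. Hence
$$\mathcal E(\hat\theta_T)\le\|\bar\theta-\omega_0\|+\delta\lesssim\sigma\sqrt{(p+\alpha)/(nT)}+\delta.\qquad\square$$

*Proof of Theorem 2.*

*Upper bound.* Rescale so that $\sigma=1$. Model (L), with loss $\|z-\omega\|^2/2$, satisfies Assumptions 2–3 with $\zeta=\beta=0$. Thus $b_n=0$ and $\lambda_0\lesssim s\sqrt{p/T}+rT^{-\gamma/2}$. Theorem 1 and (5) give the claim.

In (R), take the $X_t^j$ and $Y_{tj}$ to be least-squares estimates on disjoint groups of sizes $\lfloor n/12\rfloor$ and $n'=\lfloor n/(2K)\rfloor\ge2p+2$, respectively. Each $Y_{tj}$ is unbiased, with covariance $I/(n'-p-1)$. Except with probability $6Te^{-cn}$, the Gram matrices of all the $X$-groups are at least $cnI$. Conditionally on those designs, the $X_t^j-\omega_t^*$ are Gaussian and light.

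The distributional conclusions of Lemma 1 therefore hold with $\mu_t=\omega_t^*$. The average $\bar\theta=T^{-1}\sum_tX_t^1$ satisfies the conclusion of Lemma 2. The proof of Theorem 1 now applies with $b_n=0$.

*Lower bound: reduction.* Both models can be simulated from observations $X_t\sim\mathcal N(\omega_t^*,s^2I/4)$. For (L), add noise and use sufficiency of the sample mean. For (R), draw an $n\times p$ Gaussian design $\mathbf A_t$. If $\|\mathbf A_t\|^2\le4n$, generate the responses as
$$\mathbf A_tX_t+\mathcal N\big(0,\sigma^2\{I-\mathbf A_t\mathbf A_t^\top/(4n)\}\big).$$
The simulation fails with probability at most $Te^{-n/8}\le0.1$.

Halving $s$ reduces $\mathcal R(\delta)$ by a factor of at most two. So it suffices to prove the bound with probability $0.4$ for $X_t\sim\mathcal N(\omega_t^*,s^2I)$. Normalize $s=1$. We treat the two terms of $\mathcal R$ separately.

*The pooled term.* Let all parameters equal $\omega\sim\mathcal N(0,I/T)$. Then $\mathcal E(\theta)=\|\theta-\omega\|$, and the posterior is Gaussian with covariance $I/(2T)$. By Anderson's inequality, every estimator has error at least $c\sqrt{p/T}$ with probability at least $1/2$. This proves the theorem for bounded $T$ and for $\delta=0$. From now on, $T$ exceeds a large constant and $\delta>0$.

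*Two priors.* Put
$$\bar\delta=\min\{\delta,r\},\quad x=\log(er/\bar\delta)\ge1,\quad k=\lceil q/x\rceil,\quad\Delta=\bar\delta/e=re^{-x},\quad a=\frac{\Delta}{4k}.$$
Then $a\gtrsim\bar\delta\min\{1,x/q\}\gtrsim\min\{\delta,\Psi(\delta)\}$.

Let $u_0<\dots<u_k$ be the extremal points of $\mathsf T_k$, mapped affinely to $[(4k)^{-2},1]$. Lagrange interpolation gives weights $w_i$ such that $f(0)=\sum_iw_if(u_i)$ for every polynomial $f$ of degree at most $k$. These weights sum to one and alternate in sign. Applying the identity to the mapped Chebyshev polynomial gives
$$\sum_i|w_i|=\mathsf T_k\Big(\frac{1+u_0}{1-u_0}\Big)=\cosh\Big(2k\operatorname{artanh}\frac1{4k}\Big)\le\frac{17}{15}.$$
Thus $\bar w=\sum_i(w_i)_+\le16/15$.

Let $\pi_1$ put mass $(w_i)_+/\bar w$ at $u_i$. Let $\pi_0$ put mass $1/\bar w$ at zero and mass $(-w_i)_+/\bar w$ at $u_i$. These are probability measures whose first $k$ moments agree.

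Under hypothesis $b\in\{0,1\}$, place $\lfloor T/3\rfloor$ parameters at $ae_1$. Draw the others independently as $\Delta\sqrt u\,\xi$, where $u\sim\pi_b$ and $\xi$ is an independent uniform unit vector. Every resulting sequence lies in $\Omega(0,\delta)$.

*Indistinguishability.* Let $p_b$ be the marginal density of one of the latter observations. Write $\varphi_\omega$ for the $\mathcal N(\omega,I)$ density. We have
$$p_0\ge\tfrac{15}{16}\varphi_0,\qquad\int\frac{\varphi_\omega\varphi_{\omega'}}{\varphi_0}=e^{\langle\omega,\omega'\rangle},\qquad\mathbb E\langle\xi,e_1\rangle^{2j}=\frac{(2j-1)!!}{\prod_{i=0}^{j-1}(p+2i)}.$$
Expand the exponential and cancel the matched moments. The remaining moment differences are at most one, so
$$\chi^2(p_1\|p_0)\le\frac{16}{15}\sum_{j>k}\frac{\Delta^{4j}}{2^jj!\prod_{i=0}^{j-1}(p+2i)}\le\frac{16}{15}\sum_{j>k}\Big(\frac{e^2\Delta^4}{j(p+j)}\Big)^j.$$
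The last step uses $j!\ge(j/e)^j$ and $\prod_{i<j}(p+2i)\ge\max\{p^j,j!\}\ge\{(p+j)/(2e)\}^j$.

For $j>k$, we have $j(p+j)\ge r^4/x^2$. The ratio in parentheses is therefore at most $e^2x^2e^{-4x}\le e^{-2x}$. It follows that $\chi^2(p_1\|p_0)\le e^{-2q}\le T^{-2}$. By Pinsker's inequality, the two joint laws of the observations are within $T^{-1/2}$ in total variation.

*Separation.* Under hypothesis 0, the expected fraction of parameters at zero is at least $5/8$. With probability at least $0.99$, this fraction is at least $3/5$. In that case,
$$\mathcal E(\theta)\ge F(\theta)-F(0)\ge\|\theta\|/5\qquad\text{for all }\theta.$$

Under hypothesis 1, each random parameter $\omega$ has norm at least $a$. Concavity of the square root gives
$$\|ae_1/2-\omega\|-\|\omega\|\le-\frac a2\langle\xi,e_1\rangle+\frac a8.$$
Each fixed parameter contributes $-a/2$ to the same difference. By Chebyshev's inequality, with probability at least $0.99$,
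$$F(ae_1/2)-F(0)\le-\frac a{12}+\frac{Ca}{\sqrt T}\le-\frac a{15}.$$
In that case, $\mathcal E(\theta)\ge a/15-\|\theta\|$ for all $\theta$.

Given any estimator $\hat\theta$, choose hypothesis 1 when $\|\hat\theta\|\ge a/18$. This test has average error probability at least $(1-T^{-1/2})/2$. On the separation events, either kind of error implies $\mathcal E(\hat\theta)\ge a/90$. Hence some parameter sequence in $\Omega(0,\delta)$ has $\mathcal E(\hat\theta)\ge a/90$ with probability at least $0.4$. □
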